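# Sharp Guarantees for Fair Ranking with Content-Dependent Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking policy can meet its exposure targets under every position-based attention curve and still miss them badly when users stop because of what they see. We determine how much exposure can be guaranteed when this behavior is unknown.

Consider lists of length $k$ and targets that can be met under all position-based curves. We construct one policy that gives every group at least $k/(k+1)$ of its target share whenever attention is a non-increasing function of the set of items shown above. This class of users contains the cascade and dynamic Bayesian network models with arbitrary parameters. Under arbitrary top-down stopping rules, the same policy gives at least $k/(2k-1)$ of every target. For disjoint groups, it also keeps a $1-1/e$ fraction of the best utility compatible with position-based fairness. All three constants are optimal in the worst case.

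When every item is displayed and the groups partition the items, we also find the optimal disparity under arbitrary stopping. For a group of $a\le k/2$ items it is $\Theta(a^{1/3}/k)$, and one policy attains this order for all groups at once. Any policy with the $k/(k+1)$ guarantee has disparity $\Omega(a^{1/2}/k)$.

## 1 Introduction

Exposure fairness gives each group of items a target share of the attention that a ranking receives (Singh & Joachims, 2018; Diaz et al., 2020). A platform must pursue these targets without knowing how its users browse. Anonymous (2026) solves this problem when attention depends on position alone, with a robust linear program (LP) whose policies are fair under every non-increasing attention curve. That work leaves open the case in which attention depends on the items shown. Standard click models are of this kind, because their users leave once they are satisfied (Craswell et al., 2008; Chapelle & Zhang, 2009).

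Does fairness under all curves survive such users? Suppose that groups A and B have ten items each, that ten items are displayed, and that both targets are $1/2$. A policy that shows all of A or all of B according to a fair coin is fair under every curve. A user who leaves at the first B item reads either ten A items or one B item, so B receives $1/11$ of the attention.

The optimum of the robust LP is also affected. With distinct scores and logarithmic utility weights, it starts with the best A item and the best B item in random order. If users leave at the best A item, B receives $1/3$ of the attention.

We ask what one policy can guarantee for all such users together. Our contributions are:

1. **One policy for all users.** We give a simple randomized policy, the *token shuffle*, for targets that are feasible under position-based attention. It delivers at least $k/(k+1)$ of each target when attention is a non-increasing function of the set of items above. It delivers at least $k/(2k-1)$ under every top-down stopping rule. For disjoint groups, it keeps $1-1/e$ of the utility of the best policy that is fair under all curves (Section 3.2). The exposure guarantees extend to overlapping groups (Section 3.4).
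2. **Optimal constants.** None of the three constants can be improved in the worst case. The factor $k/(k+1)$ is the exact optimum on every query that displays all items and partitions them into two or more groups with proportional targets. This holds even if only cascade users are considered (Section 3.3).
3. **A cube-root law for arbitrary stopping.** On those same queries, we determine each group's smallest worst-case disparity up to an absolute constant. For two equal groups it is $\Theta(k^{-2/3})$. Policies with the $k/(k+1)$ guarantee cannot do better than order $k^{-1/2}$, which the token shuffle attains (Section 4).

## 2 Setting

**Lists and policies.** A query has $n$ items and $k\le n$ positions. A *policy* is a distribution over lists $L=(L_1,\dots,L_k)$ of distinct items. We write $A_t=\{L_1,\dots,L_t\}$.

**Users.** A *user* $v$ pays attention $v_t=v(L_1,\dots,L_t)\ge0$ to position $t+1$, where $0\le t<k$ and $v_0>0$. We study three nested classes.

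- A *scanning* user satisfies $v_0\ge v_1\ge\dots\ge v_{k-1}$ on every list. Up to scale, these are the examination probabilities of someone who reads from the top and stops by an arbitrary randomized rule.
- A *satiating* user has $v_t=f(A_t)$ for a nonnegative set function $f$ that is non-increasing under inclusion. Adding an item above a result cannot raise the attention that the result receives.
- A *position-based* user is a scanning user whose $v_t$ depends only on $t$. These are the attention curves of Anonymous (2026).

The dynamic Bayesian network (DBN) exposure model is the satiating user
$$f(A)=\gamma^{|A|}\prod_{i\in A}(1-\rho_i),\qquad \gamma,\rho_i\in[0,1].$$
The *cascade* model is the case $\gamma=1$, and several other click models have this form (Kletti et al., 2022). Users who need several relevant results, or who have a budget of reading time, are also satiating. The class is closed under products and mixtures.

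**Groups and shares.** Group $G_g$, for $g\in[m]$, has $n_g$ items and a target $p_g\ge0$. Its *share* under $v$ is its expected exposure divided by the expected total exposure:
$$x_g(v)=\frac{\mathbb E\sum_{t<k}v_t\,\mathbf 1\{L_{t+1}\in G_g\}}{\mathbb E\sum_{t<k}v_t}.$$
As in Kletti et al. (2022), we average over lists before normalizing, so every examination counts equally.

**Feasible targets.** A policy is *curve-fair* if $x_g(v)\ge p_g$ for all groups and all position-based users. The targets are *feasible* if such a policy exists. For disjoint groups, the constant curve shows that feasibility requires
$$\textstyle\sum_gp_g\le1\qquad\text{and}\qquad kp_g\le n_g\quad\text{for all }g.\tag{1}$$
If the groups are disjoint and the targets sum to one, curve-fairness is the constraint of the robust LP at zero tolerance.

A *full query* has $n=k$, at least two nonempty groups that partition the items, and $p_g=n_g/k$. For such groups, (1) allows no other targets that sum to one.

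**Utility.** Items have scores $s_i\ge0$, with ties broken by a fixed order, and $s(A)=\sum_{i\in A}s_i$. A *utility* is any quantity
$$U=\sum_{r=1}^k\mathbb E\,\varphi_r\big(s(A_r)\big),$$
where each $\varphi_r$ is concave and non-decreasing with $\varphi_r(0)=0$. For weights $w_1\ge\dots\ge w_{k+1}=0$, the choice $\varphi_r(y)=(w_r-w_{r+1})y$ gives the *linear* utility $\mathbb E\sum_jw_js_{L_j}$, such as discounted cumulative gain. Expected reciprocal rank (Chapelle et al., 2009) is also covered: use $1-e^{-y}$ in place of $y$, $w_r=1/r$ for $r\le k$, and $s_i=-\log(1-\rho_i)$ with $\rho_i<1$. We write $U^\star$ for the largest utility of a curve-fair policy.

## 3 Enforcing Fairness under Content-Dependent Attention

We first show that exact fairness needs large groups. We then construct the token shuffle, show that its constants are optimal, and treat overlapping groups. The appendix contains every proof.

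### 3.1 When exact fairness is possible

**Proposition 1 (Exact fairness).** *Let the groups be disjoint, with positive targets that sum to one. If every group has at least $k$ items, some policy has $x_g(v)=p_g$ for all groups and all scanning users. Otherwise, no policy achieves this even for all satiating users.*

The positive part draws the group of each position independently and is an instance of Wald's identity (Wald, 1944). Its hypothesis is restrictive. In the product-search data of Anonymous (2026, Appendix J.10), on average 72.4% of a query's brands have only one item.

### 3.2 The token shuffle

Let the groups be disjoint and satisfy (1). We add a *free* label $0$ with $p_0=1-\sum_{g\ge1}p_g$.

Consider a count vector $N=(N_0,\dots,N_m)$ with total at most $k$ and $N_g\le n_g$ for $g\ge1$. Let $Q(N)$ consist of the $N_g$ best items of each group $g\ge1$. Let $I(N)$ consist of $Q(N)$ and the $N_0$ best items outside $Q(N)$. These sets grow with $N$ (Lemma A.2).

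The token shuffle draws a list in four steps.

1. **Create tokens.** Give each label $g\in\{0,\dots,m\}$ exactly $\lfloor kp_g\rfloor$ tokens of weight one. If $kp_g$ is not an integer, add a token whose weight is its fractional part. The weights $\pi_i$ sum to $k$.
2. **Round.** Select a set $S$ of $k$ tokens with $\Pr(i\in S)=\pi_i$ by pivotal sampling (Lemma A.1).
3. **Shuffle.** Put $S$ in uniformly random order $X_1,\dots,X_k$, and let $B_t=\{X_1,\dots,X_t\}$.
4. **Fill.** Display the list with $A_t=I(N(B_t))$ for all $t$, where $N(B)$ counts the labels in $B$.

If the targets sum to one, position $t$ simply shows the best unused item of the group named by $X_t$. The policy runs in polynomial time and uses only the groups, the targets and the order of the scores.

**Theorem 2 (Guarantees of the token shuffle).** *Let the groups be disjoint and satisfy (1). The token shuffle has all of the following properties.*

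*(i) It is curve-fair, and every list contains at least $\lfloor kp_g\rfloor$ items of each group $g$.*

*(ii) For every satiating user and every group,*
$$x_g(v)\ \ge\ \frac{k}{k+1}\,p_g.$$

*(iii) For every scanning user and every group, $x_g(v)\ge\frac{k}{2k-1}p_g$. If the targets sum to one, then also $x_g(v)\le\frac{2k}{k+1}p_g$.*

*(iv) For every utility, $U\ge(1-1/e)\,U^\star$.*

Under any mixture of cascade and DBN users, each group thus receives over 90% of its target at $k=10$ and over 95% at $k=20$. This holds for any number of groups and for arbitrarily small targets. If the targets sum to one, applying (ii) to the other groups gives $|x_g(v)-p_g|\le1/(k+1)$ for every satiating user.

Parts (ii) and (iv) both follow from one inequality. It compares the tokens that precede a given token with an unconditioned prefix.

**Lemma 3 (Shift inequality).** *Let $f$ be a nonnegative, non-increasing function on sets of at most $k$ tokens, and fix a token $i$. Put $b_t=\mathbb Ef(B_t)$ for $0\le t\le k$, and $c_t=\mathbb E[f(B_t)\mid X_{t+1}=i]$ for $0\le t<k$. With $c_{-1}=c_k=0$,*
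$$b_t\le\Big(1-\frac tk\Big)c_t+\frac tk\,c_{t-1}\qquad(0\le t\le k).\tag{2}$$
*Consequently, $\sum_{t<k}b_t\le\frac{k+1}{k}\sum_{t<k}c_t$, and $b_t\le c_{t-1}$ for $1\le t\le k$.*

The lemma uses the negative dependence of pivotal sampling, and correct inclusion probabilities alone would not suffice. With $2k$ singleton groups and targets $1/(2k)$, one could select either the first $k$ items or the last $k$ by a coin. That would reproduce the first example of the introduction.

### 3.3 The constants are optimal

**Theorem 4 (Limits on every policy).**

*(i) On every full query, every policy has $x_g(v)\le\frac k{k+1}p_g$ for some group and some cascade user.*

*(ii) On the full query with singleton groups, every policy has $x_g(v)\le\frac k{2k-1}p_g$ for some group and some scanning user. It also has $x_g(v)\ge\frac{2k}{k+1}p_g$ for some group and some cascade user.*

*(iii) For $2\le m\le k$, there is a query with $m$ disjoint groups, feasible targets and a linear utility for which the following holds. If $\eta\ge0$ and a policy has $x_g(v)\ge(1-\eta)p_g$ for all groups and all satiating users, then*
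$$U\le\big(1-(1-1/m)^m+\eta m^2\big)\,U^\star .$$

With $\eta=1/(k+1)$ and $m=\lfloor k^{1/3}\rfloor$, the factor in (iii) is $1-1/e+O(k^{-1/3})$. More generally, any fairness factor that tends to one as $k$ grows rules out a utility constant above $1-1/e$.

### 3.4 Overlapping groups

Shares add over items, so guarantees for single items carry over to arbitrary groups.

**Corollary 5 (Arbitrary groups).** *For possibly overlapping groups with feasible targets, there is a curve-fair policy with $x_g(v)\ge\frac k{k+1}p_g$ for all satiating users and $x_g(v)\ge\frac k{2k-1}p_g$ for all scanning users.*

This policy has no utility guarantee. A different sampler provides one, and it accepts the solution of any position-based LP, with any groups and any tolerance.

**Proposition 6 (Sampling from an LP solution).** *Let $P\in\mathbb R_+^{n\times k}$ have column sums one and row sums at most one. There is a policy with the following properties.*

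*(i) For every scanning user, there is a non-increasing probability vector $u\in\mathbb R_+^k$ such that every item $i$ has share at least $\frac12\sum_ju_jP_{ij}$.*

*(ii) Every linear utility is at least $(1-1/e)\sum_{i,j}s_iw_jP_{ij}$.*

*In (i), $\frac12$ cannot be replaced by a larger constant.*

If $P$ guarantees a group some share under every curve, this policy therefore guarantees half of that share under every scanning user.

## 4 The Smallest Disparity under Arbitrary Stopping

The factor $k/(2k-1)$ is forced by singleton groups. We now determine how much better larger groups can fare on full queries. For a given policy, let $\varepsilon_g^{\rm sat}$ and $\varepsilon_g^{\rm scan}$ be the suprema of $|x_g(v)-p_g|$ over satiating users and over scanning users. Put $a_g=\min(n_g,k-n_g)$.

**Theorem 7 (Trade-off between the two classes).** *On every full query, every policy and every group satisfy*
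$$\varepsilon^{\rm sat}_g\,\big(\varepsilon_g^{\rm scan}\big)^2\ \ge\ \frac{a_g}{(30k)^3}.$$
*In particular, $\varepsilon_g^{\rm scan}\ge a_g^{1/3}/(30k)$. If the policy has the guarantee of Theorem 2(ii), then $\varepsilon_g^{\rm scan}\ge a_g^{1/2}/(165k)$.*

Both consequences are tight up to absolute constants.

**Theorem 8 (Matching policies).** *Consider any full query.*

*(i) The token shuffle has $\varepsilon_g^{\rm scan}\le6\,a_g^{1/2}/k$ for every group.*

*(ii) There is a curve-fair policy, which can be sampled in polynomial time, with $\varepsilon_g^{\rm scan}\le C\,a_g^{1/3}/k$ for every group. Here $C$ is an absolute constant, and $C=9$ suffices for two groups.*

For two groups, the policy in (ii) begins as a uniform shuffle. Once the composition of the remaining items has drifted by a set amount, it spaces the rest evenly.

Two equal groups give the intuition for the exponent. Shuffling for $r$ positions creates an imbalance of order $\sqrt r$. The rest of the list must repay it, and a user who waits for the repayment creates a disparity of order $\sqrt r/k$. Even spacing makes the later positions predictable, but a user must read $r$ items to exploit this, which gives a disparity of order $1/r$. The two terms agree at $r=k^{2/3}$.

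## 5 Related Work

Anonymous (2026) introduces the robust LP and identifies content-dependent attention as an open direction. Kletti et al. (2022) compute optimal fairness–utility trade-offs for one DBN user whose parameters and relevances are known. Usunier et al. (2022) list cascade models as an open problem for their online method. Heuss et al. (2022) avoid displaying lists whose exposure is unknown. We know of no earlier guarantee for groups of limited size that holds under all cascade users at once.

The closest algorithm is the sampler of Gorantla et al. (2023). It draws group counts uniformly within quotas, shuffles the group labels, and fills each group's positions in order. We take the shuffle and the in-group filling from that work, and on full queries the two policies coincide. Their guarantees concern quotas and position marginals. Our free label follows the minimum-quota rules of Hafalir et al. (2013) and Zehlike et al. (2017).

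Pivotal sampling is due to Deville & Tillé (1998) and Srinivasan (2001), and its negative dependence is known (Brändén & Jonasson, 2012). The property that we use is called weak negative regression by Qiu & Singla (2022), who connect it to submodular expectations. Our utility proof adapts the correlation-gap argument (Calinescu et al., 2007; Agrawal et al., 2010). The factor $\frac12$ in Proposition 6 uses an accounting familiar from prophet inequalities (Samuel-Cahn, 1984). Arnosti & Bonet (2022) study the fairness of a uniformly random order that is cut off by a budget.

Optimal stopping against a uniform shuffle is classical (Shepp, 1969; see also Dumitrescu & Sagdeev, 2024). In Section 4, the distribution of the order is itself chosen to resist the stopper. Designs that restrict randomization at a boundary appear in clinical trials (Blackwell & Hodges, 1957; Soares & Wu, 1983), where the aim is to limit imbalance and the predictability of assignments.

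## 6 Limitations and Conclusion

Feasible exposure targets can be met up to a factor $k/(k+1)$ without knowing which satiating model describes the users. For disjoint groups, the worst-case price in utility is a factor $1-1/e$. Arbitrary stopping rules can cost a small group nearly half of its target, while on full queries the optimal disparity follows a cube-root law.

Our model excludes attention that depends on items further down the page or that rises along the list. The guarantees concern shares of expected exposure and do not cover shares normalized separately on each list. For $k<n$ we give worst-case bounds, and particular queries can admit better policies, as Proposition 1 shows. We have not optimized the constants of Section 4, and the constant $C$ that we prove for many groups is very large. We have also not measured the utility loss on real data.

## Appendix Roadmap

| Appendix | Contents |
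|---|---|
| A | Rounding, filling, and Lemma 3 |
| B | Theorem 2 |
| C | Proposition 1 and Theorem 4 |
| D | Corollary 5 and Proposition 6 |
| E | Theorem 7 |
| F | Theorem 8 |

## A Rounding, Filling, and the Shift Inequality

The first lemma is known (see Section 5). We include the construction and a proof for completeness.

**Lemma A.1 (Pivotal sampling).** *Let $\pi\in[0,1]^d$ have an integer sum. There is a random vector $Z\in\{0,1\}^d$ with $\mathbb EZ=\pi$ and $\sum_iZ_i=\sum_i\pi_i$ such that*
$$\operatorname{Cov}\big(Z_i,F(Z)\big)\le0$$
*for every $i$ and every non-decreasing $F$ that does not depend on coordinate $i$.*

*Proof.* We use induction on $d$. For $d=1$, the vector is deterministic.

For $d\ge2$, let $e=0$ if $\pi_1+\pi_2\le1$ and $e=1$ otherwise, and put $\pi_*=\pi_1+\pi_2-e$. Then $\pi_1$ lies between $\pi_*$ and $e$, so $\pi_1=\lambda\pi_*+(1-\lambda)e$ for some $\lambda\in[0,1]$. Draw $(Z_*,Z_3,\dots,Z_d)$ for $(\pi_*,\pi_3,\dots,\pi_d)$ by induction. Using an independent coin, set $(Z_1,Z_2)=(Z_*,e)$ with probability $\lambda$ and $(Z_1,Z_2)=(e,Z_*)$ otherwise. The means and the sum are as required.

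For $i\ge3$, the covariance bound follows by averaging $F$ over the coin and applying the induction hypothesis.

Let $i=1$; the case $i=2$ is symmetric. Given the coin, either $Z_1$ is constant, or $Z_1=Z_*$ and $F$ is a non-decreasing function of $Z_3,\dots,Z_d$. Both conditional covariances are therefore nonpositive. Changing the coin from $(e,Z_*)$ to $(Z_*,e)$ weakly raises $Z_1$ and weakly lowers $F$ if $e=0$, and does the reverse if $e=1$. Hence the conditional means of $Z_1$ and $F$ also have nonpositive covariance. The law of total covariance completes the proof. □

In the token shuffle, $S=\{i:Z_i=1\}$. Label $g\ge1$ has $\lceil kp_g\rceil\le n_g$ tokens, so $I(N(B))$ is defined for every set $B$ of at most $k$ tokens.

**Lemma A.2 (Filling is monotone).** *The set $I(N)$ has $\sum_gN_g$ items, of which at least $N_g$ lie in $G_g$ for each $g\ge1$. If $N\le N'$, then $I(N)\subseteq I(N')$.*

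*Proof.* The first claim is immediate from the definition. If $N\le N'$, then $Q(N)\subseteq Q(N')$. An item among the $N_0$ best outside $Q(N)$ either belongs to $Q(N')$ or is among the $N_0\le N_0'$ best outside $Q(N')$. □

The sets $I(N(B_t))$ thus grow by one item at each step and define a list.

*Proof of Lemma 3.* For a token set $T$, let $\Phi_t(T)$ be the average of $f$ over its $t$-element subsets, or zero if there are none. Given $X_{t+1}=i$, the set $S$ has its law conditioned on $i\in S$, and $B_t$ is a uniform $t$-subset of $S\setminus\{i\}$. Therefore
$$b_t=\mathbb E\,\Phi_t(S),\qquad c_t=\mathbb E\big[\Phi_t(S\setminus\{i\})\mid i\in S\big].$$

Fix $t$. For any token set $B$, define
$$\zeta(B)=\max\{\Phi_t(S'):B\subseteq S',\ |S'|=k\},$$
where an empty maximum is zero. The function $\zeta$ is non-increasing, and $\zeta(S)=\Phi_t(S)$. Lemma A.1, applied to $-\zeta(S\setminus\{i\})$, gives
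$$b_t=\mathbb E\,\zeta(S)\le\mathbb E\,\zeta(S\setminus\{i\})\le\mathbb E\big[\zeta(S\setminus\{i\})\mid i\in S\big].\tag{3}$$

Now let $|T|=k-1$ and $S'=T\cup\{z\}$ with $z\notin T$. With probability $1-t/k$, a uniform $t$-subset of $S'$ avoids $z$ and is a uniform $t$-subset of $T$. Otherwise it consists of $z$ and a uniform $(t-1)$-subset of $T$, and deleting $z$ cannot lower $f$. Since this holds for every $z$,
$$\zeta(T)\le(1-t/k)\,\Phi_t(T)+(t/k)\,\Phi_{t-1}(T).$$
Substituting in (3) proves (2).

Sum (2) over $0\le t\le k$. Each $c_t$ with $0\le t<k$ receives the coefficient $(1-t/k)+(t+1)/k=(k+1)/k$. As $b_k\ge0$, the first consequence follows. The second holds because $\Phi_t(T)$ is non-increasing in $t\ge0$, so that $c_t\le c_{t-1}$ for $t\ge1$. □

## B Guarantees of the Token Shuffle

Fix a scanning user and set $v_k=0$. Define the total exposure $\Sigma$ and the *credit* $e_i$ of token $i$ by
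$$\Sigma=\mathbb E\sum_{t<k}v_t,\qquad e_i=\mathbb E\sum_{t<k}v_t\mathbf 1\{X_{t+1}=i\}.$$
Summation by parts and Lemma A.2 give, on every outcome,
$$\sum_{t<k}v_t\mathbf 1\{L_{t+1}\in G_g\}=\sum_{r=1}^k(v_{r-1}-v_r)\,|A_r\cap G_g|\ \ge\ \sum_{r=1}^k(v_{r-1}-v_r)\,N_g(B_r).$$
Summing by parts again and taking expectations yields
$$x_g(v)\,\Sigma\ \ge\sum_{i\text{ with label }g}e_i.\tag{4}$$
Equality holds if the targets sum to one, because then $I(N)=Q(N)$. The weights of the tokens with label $g$ sum to $kp_g$. For (i)–(iii), it therefore suffices to compare $e_i$ with $(\pi_i/k)\Sigma$.

### B.1 Position-based and satiating users

*Proof of Theorem 2(i).* We have $\Pr(X_{t+1}=i)=\pi_i/k$, so $e_i=(\pi_i/k)\Sigma$ for a position-based user. Tokens of weight one are always selected, which gives the bound on each list. □

*Proof of Theorem 2(ii).* Let $v_t=f(A_t)$. By Lemma A.2, the function $B\mapsto f(I(N(B)))$ is non-increasing. Applying Lemma 3 to it gives
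$$e_i=\frac{\pi_i}k\sum_{t<k}c_t\ \ge\ \frac k{k+1}\cdot\frac{\pi_i}k\sum_{t<k}b_t=\frac k{k+1}\cdot\frac{\pi_i}k\,\Sigma.\qquad\square$$

### B.2 Scanning users

*Proof of Theorem 2(iii).* Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$, so that $v_t$ is $\mathcal F_t$-measurable. Fix a token $i$ and put
$$M_t=\frac k{\pi_i}\Pr(X_{t+1}=i\mid\mathcal F_t)\quad(0\le t<k),\qquad M_k=M_{k-1}.$$
Then $e_i=(\pi_i/k)\,\mathbb E\sum_{t<k}v_tM_t$. By exchangeability, $X_{t+1}$ may be replaced by $X_k$ in the definition. Hence $M$ is a martingale with $M_0=1$.

We claim that
$$0\le(k-t)M_t\le k.\tag{5}$$
Let $t<k$. If $i\in B_t$, then $M_t=0$. Otherwise, let $B$ be the observed value of $B_t$. The observed ordered prefix has the same probability under every $S\supseteq B$. Thus
$$\Pr(i\in S\mid\mathcal F_t)=\Pr(i\in S\mid B\subseteq S)\le\pi_i,$$
by Lemma A.1. If $i\in S$, it comes next with probability $1/(k-t)$. This proves (5).

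For any adapted process $\Gamma_t\ge0$ with $\Gamma_0=\Gamma_k=0$,
$$\mathbb E\sum_{t<k}v_t\,\mathbb E[\Gamma_{t+1}-\Gamma_t\mid\mathcal F_t]=\mathbb E\sum_{t=1}^{k-1}(v_{t-1}-v_t)\Gamma_t\ge0.\tag{6}$$
We use two such processes. Write $d=k-t$ and $\lambda=k/(2k-1)$.

*Lower bound.* Take $\Gamma_t=\lambda d\,(1-dM_t/k)$, which is nonnegative by (5). Then
$$\mathbb E[\Gamma_{t+1}-\Gamma_t\mid\mathcal F_t]=\lambda\Big(\frac{2d-1}kM_t-1\Big)\le M_t-\lambda.$$
By (6), $\mathbb E\sum_{t<k}v_tM_t\ge\lambda\Sigma$.

*Upper bound.* Take $\Gamma_t=t\,d\,M_t/(k+1)$. Using (5),
$$\mathbb E[\Gamma_{t+1}-\Gamma_t\mid\mathcal F_t]=\Big(\frac{2d}{k+1}-1\Big)M_t\le\frac{2k}{k+1}-M_t.$$
By (6), $\mathbb E\sum_{t<k}v_tM_t\le\frac{2k}{k+1}\Sigma$.

Both claims now follow from (4) and its equality case. □

### B.3 Utility

*Proof of Theorem 2(iv).* Fix a depth $r$ and a curve-fair policy, and let $A^\star$ be its random top-$r$ set. It suffices to prove
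$$\mathbb E\varphi_r(s(A_r))\ge(1-1/e)\,\mathbb E\varphi_r(s(A^\star)).$$

*Step 1: the score as a function of the counts.* Let $n(\theta)$ be the number of items with score above $\theta$, and let $n_g(\theta)$ be the number of these in $G_g$. For every $N\in\mathbb Z_{\ge0}^{m+1}$, define
$$R(N)=\int_0^\infty\min\Big\{n(\theta),\ N_0+\sum_{g\ge1}\min\{n_g(\theta),N_g\}\Big\}\,d\theta.$$
Whenever $I(N)$ is defined, the integrand counts its items with score above $\theta$. Hence $s(I(N))=R(N)$.

Write $\Delta_gF(N)$ for the increase of a function $F$ when $N_g$ grows by one. Say that $F$ has *diminishing returns* if every $\Delta_gF$ is nonnegative and non-increasing in $N$. Coordinate functions have this property. It is preserved by sums, by integrals, and by composition with a concave non-decreasing function. Thus $F=\varphi_r\circ R$ has diminishing returns, and $F(0)=0$.

*Step 2: the benchmark.* Curve-fairness for the user who reads exactly $r$ positions gives $\mathbb E|A^\star\cap G_g|\ge rp_g$. For each $g\ge1$ with $p_g>0$, mark each item of $A^\star\cap G_g$ with label $g$ with probability $rp_g/\mathbb E|A^\star\cap G_g|$. Mark all other items of $A^\star$ with label $0$.

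The resulting count vector $N^\star$ has $\mathbb EN_g^\star=rp_g$ for all $g\ge0$. The number of items of $A^\star$ with score above $\theta$ is at most the integrand of $R(N^\star)$. Therefore $\varphi_r(s(A^\star))\le F(N^\star)$.

*Step 3: thinning.* For $u\in[0,1]$, let $B^{(u)}$ keep each token of $B$ independently with probability $u$. Put $W=N(B_r^{(u)})$ and $\psi(u)=\mathbb EF(W)$. Then $\psi$ is a polynomial with $\psi(0)=0$ and $\psi(1)=\mathbb E\varphi_r(s(A_r))$.

The function $f_g(B)=\mathbb E\,\Delta_gF(N(B^{(u)}))$ is nonnegative and non-increasing in $B$. Writing $g(i)$ for the label of token $i$, differentiation gives
$$\psi'(u)=\sum_i\frac{r\pi_i}k\;\mathbb E\big[f_{g(i)}(B_r\setminus\{i\})\mid i\in B_r\big].$$
By exchangeability, this conditional expectation is the quantity $c_{r-1}$ of Lemma 3 for the function $f_{g(i)}$. It is therefore at least $b_r=\mathbb E\,\Delta_{g(i)}F(W)$. Taking $N^\star$ independent of $W$, we obtain
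$$\psi'(u)\ \ge\ \mathbb E\sum_{g\ge0}N_g^\star\,\Delta_gF(W)\ \ge\ \mathbb E\big[F(W+N^\star)-F(W)\big]\ \ge\ \mathbb EF(N^\star)-\psi(u).$$
Multiplying by $e^u$ and integrating gives $\psi(1)\ge(1-1/e)\,\mathbb EF(N^\star)$. Step 2 completes the proof. □

## C Limits on Every Policy

*Proof of Proposition 1.* If every group has at least $k$ items, choose the group of each position independently according to $p$ and show its best unused item. Given the preceding items, position $t+1$ belongs to $G_g$ with probability $p_g$. Hence $x_g(v)=p_g$.

Conversely, suppose that a policy is exact for all satiating users. Fix $g$ and let $q_t=\Pr(A_t\subseteq G_g)$. For each $r\in[k]$, the user $f(A)=\mathbf 1\{A\subseteq G_g,\ |A|<r\}$ gives
$$\sum_{t<r}q_{t+1}=p_g\sum_{t<r}q_t.$$
Taking differences gives $q_{t+1}=p_gq_t$. Thus $q_k=p_g^k>0$, which requires $n_g\ge k$. □

Below, the *seeker* of item $i$ is the cascade user $f(A)=\mathbf 1\{i\notin A\}$, who reads up to and including $i$.

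*Proof of Theorem 4(i).* Split the groups into two nonempty families, whose unions $G$ and $G'$ have sizes $a$ and $b=k-a$. Let $J$ be the expected number of pairs $(i,j)\in G\times G'$ in which $j$ precedes $i$. After exchanging the two families if necessary, $J\le ab/2$.

Sum the exposures over the seekers of all items of $G$. The total for $G'$ is $J$, and the total for $G$ is $1+\dots+a$. Under one of these seekers, the share of $G'$ is therefore at most
$$\frac J{J+a(a+1)/2}\le\frac b{a+b+1}=\frac k{k+1}\cdot\frac bk.$$
The targets of the groups in $G'$ sum to $b/k$, so one of these groups satisfies the claim. □

*Proof of Theorem 4(ii).* Some item $i$ is shown first with probability $q\le1/k$. Consider the user who reads the whole list if $L_1=i$, and only the first position otherwise. The share of $i$ is
$$\frac q{1+(k-1)q}\le\frac1{2k-1}.$$
Also, some item has expected position at most $(k+1)/2$. Its seeker gives it share at least $2/(k+1)$. Since all targets are $1/k$, both claims follow. □

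*Proof of Theorem 4(iii).* Take $m$ groups of $k$ items each, with targets $1/m$. Each group has one *leader* of score one, and all other scores are zero. The utility is the expected number of leaders in the top $m$. Cycling through the groups from a uniformly random start, with leaders first, is curve-fair. Hence $U^\star=m$.

The shares sum to one, so a policy as in the statement has $|x_g(v)-1/m|\le\eta$ for all satiating users. Fix a group $g$ with leader $\ell$, and put
$$q_t=\Pr(\ell\notin A_t),\qquad y_t=\Pr(\ell\notin A_t,\ L_{t+1}\in G_g).$$
For $r\in[k]$, the user $f(A)=\mathbf 1\{\ell\notin A,\ |A|<r\}$ gives $\big|\sum_{t<r}(y_t-q_t/m)\big|\le\eta r$. Taking differences gives $y_t\le q_t/m+\eta(2t+1)$. Therefore
$$q_{t+1}\ge q_t-y_t\ge(1-1/m)\,q_t-\eta(2t+1).$$
Starting from $q_0=1$, we get $q_m\ge(1-1/m)^m-\eta m^2$. Summing $1-q_m$ over the groups proves the claim. □

## D Overlapping Groups

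*Proof of Corollary 5.* Take a curve-fair policy and let $y_i=\Pr(i\in A_k)/k$. Then $\sum_iy_i=1$ and $ky_i\le1$, and the constant curve gives $\sum_{i\in G_g}y_i\ge p_g$. Apply Theorem 2 to singleton groups with targets $y_i$, and add the guarantees over each $G_g$. □

*Proof of Proposition 6.* For $j=1,\dots,k$, independently draw an item from column $j$ of $P$, and append it to the list unless it is already there. Finally, complete the list with the best unused items.

Fix a scanning user. Let $V_j$ be the value of $v$ on the list built by the first $j-1$ draws. The sequence $V_j$ is non-increasing. That partial list is a prefix of $(L_1,\dots,L_{j-1})$, so $v_{j-1}\le V_j$. The total exposure is thus at most $\sum_j\mathbb EV_j$.

Let $T_i$ be the first draw that yields item $i$, with $T_i=\infty$ if there is none. The exposure of $i$ is at least $E_i=\mathbb E[V_{T_i}\mathbf 1\{T_i\le k\}]$. Independence of the draws gives
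$$\sum_jP_{ij}\,\mathbb E\big[V_j\mathbf 1\{T_i\ge j\}\big]=E_i.$$
Monotonicity of $V$ and $\sum_jP_{ij}\le1$ give
$$\sum_jP_{ij}\,\mathbb E\big[V_j\mathbf 1\{T_i<j\}\big]\le E_i.$$
Adding these relations yields $2E_i\ge\sum_jP_{ij}\,\mathbb EV_j$. This proves (i) with $u_j=\mathbb EV_j/\sum_l\mathbb EV_l$.

For (ii), note that
$$\Pr(i\in A_r)\ge\Pr(T_i\le r)\ge1-e^{-\sum_{j\le r}P_{ij}}\ge(1-1/e)\sum_{j\le r}P_{ij}.$$
Multiply by $s_i(w_r-w_{r+1})$ and sum over $i$ and $r$.

For the final claim, let $n=k$ and $P_{ij}=1/k$. By Theorem 4(ii), the factor in (i) is at most $k/(2k-1)$, which tends to $\frac12$. □

## E The Trade-off between the Two Classes

Fix a full query and a group $g$. Let $G$ be the smaller of $G_g$ and its complement; the two sets have the same disparity. Put $a=|G|=a_g$ and $p=a/k\le\frac12$, and define
$$\xi_t=\mathbf 1\{L_t\in G\},\qquad Y_t=|A_t\cap G|,\qquad D_t=Y_t-pt.$$
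Every item is displayed, so $D_k=0$.

*Proof of Theorem 7.* Write $\alpha=k\varepsilon_g^{\rm sat}$ and $\beta=k\varepsilon_g^{\rm scan}$, so that $\alpha\le\beta$. For any two satiating users $f_1$ and $f_2$,
$$\Big|\mathbb E\sum_{t<k}(f_1-f_2)(A_t)\,(\xi_{t+1}-p)\Big|\le\frac\alpha k\,\mathbb E\sum_{t<k}(f_1+f_2)(A_t).\tag{7}$$

*Step 1: $\alpha\ge1/8$.* Expanding $D_k^2=0$ gives
$$2\sum_{t<k}D_t(\xi_{t+1}-p)=-\sum_{t<k}(\xi_{t+1}-p)^2=-a(1-p).$$
We have $D_t=(f_1-f_2)(A_t)$ for $f_1(A)=a-p|A|$ and $f_2(A)=a-|A\cap G|$. Both are satiating users with values in $[0,a]$. Hence (7) gives $a/4\le2\alpha a$.

*Step 2: $\mathbb E|D_t|\le2\beta$ for all $t$.* This is trivial for $t=0$. For $t\ge1$, consider the user who stops after position $t$ if $D_t>0$ and otherwise reads the whole list. For this user, the exposure of $G$ exceeds $p$ times the total exposure by $\mathbb E\max(D_t,0)$. The total exposure is at most $k$, so $\mathbb E\max(D_t,0)\le\beta$. The negative part is bounded in the same way.

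*Step 3: a convex potential.* Let $H=4\beta+1$, which is at most $12\beta$ by Step 1. Define $\Psi(y)=y^2/2$ for $|y|\le H$ and $\Psi(y)=H|y|-H^2/2$ otherwise. Put
$$\kappa(y)=\Psi(y+1-p)-\Psi(y-p),$$
$$\omega(y)=p\,\Psi(y+1-p)+(1-p)\,\Psi(y-p)-\Psi(y).$$
Since $\xi_{t+1}\in\{0,1\}$,
$$\Psi(D_{t+1})-\Psi(D_t)=\kappa(D_t)(\xi_{t+1}-p)+\omega(D_t).$$

Convexity gives $\omega\ge0$. For $|y|\le4\beta$, we have $\omega(y)=p(1-p)/2\ge p/4$. By Step 2 and Markov's inequality, $|D_t|\le4\beta$ with probability at least $\frac12$. Step 2 also gives $\mathbb E\Psi(D_r)\le H\,\mathbb E|D_r|\le24\beta^2$. Summing over $t<r$, we obtain for every $r\in[k]$
$$24\beta^2\ \ge\ \frac{pr}8+\mathbb E\sum_{t<r}\kappa(D_t)(\xi_{t+1}-p).\tag{8}$$

*Step 4: satiating users control the last term.* The function $\kappa$ is non-decreasing and 1-Lipschitz, satisfies $|\kappa|\le H$, and is constant on $[H+1,\infty)$. Put $\Lambda=p(r-1)+H+2$. For $|A|<r$, define
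$$f_2(A)=H+\max\{\Lambda-|A\cap G|,\,0\},\qquad f_1(A)=f_2(A)+\kappa\big(|A\cap G|-p|A|\big).$$
Let both functions vanish for $|A|\ge r$. Both are nonnegative, and $f_2$ is non-increasing. To see that $f_1$ is non-increasing, add an item to a set $A$ with $|A|+1<r$. There are three cases.

- If the item is outside $G$, then $f_2$ is unchanged and the argument of $\kappa$ falls.
- If it is in $G$ and $|A\cap G|\le\Lambda-1$, then $f_2$ falls by one and $\kappa$ rises by at most one.
- If it is in $G$ and $|A\cap G|>\Lambda-1$, then the argument of $\kappa$ already exceeds $H+1$, so $\kappa$ is unchanged.

Moreover,
$$f_1+f_2\le3H+2\Lambda=2p(r-1)+20\beta+9\le2p(r-1)+92\beta.$$
Combining (7) with (8) gives
$$24\beta^2\ \ge\ pr\Big(\frac18-\frac{2\alpha(r-1)}k-\frac{92\alpha\beta}a\Big).$$

*Step 5: the choice of $r$.* Take $r=\lceil k/(64\alpha)\rceil$, which lies in $[k]$ by Step 1. Then $2\alpha(r-1)/k\le1/32$.

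If $92\alpha\beta/a\ge1/32$, then $\beta\ge1/8$ gives $\alpha\beta^2\ge a/23552$. Otherwise, $24\beta^2\ge pr/16\ge a/(1024\alpha)$, so $\alpha\beta^2\ge a/24576$. In both cases $\alpha\beta^2\ge a/30^3$, which is the main claim.

The first consequence follows from $\alpha\le\beta$. The guarantee of Theorem 2(ii) implies $\alpha\le1$, which gives the second because $30^3<165^2$. □

## F Matching Policies

It suffices to consider users given by stopping times. Indeed, for a scanning user and $0\le\theta<v_0$, the number $\tau_\theta$ of positions with attention above $\theta$ is a stopping time, and $v_t=\int_0^{v_0}\mathbf 1\{\tau_\theta>t\}\,d\theta$. In the notation of Appendix E, if $|\mathbb ED_\tau|\le\varepsilon\,\mathbb E\tau$ for all stopping times $1\le\tau\le k$, then $\varepsilon_g^{\rm scan}\le\varepsilon$. We write $\bar\tau=\mathbb E\tau$.

### F.1 The token shuffle

*Proof of Theorem 8(i).* On a full query, the labels appear in uniformly random order. Given the first $t$ items, $\xi_{t+1}=1$ with probability
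$$h_t=\frac{a-Y_t}{k-t}=p-\frac{D_t}{k-t}.$$
The conditional expectation of $D_{t+1}^2$ is therefore
$$D_t^2\Big(1-\frac1{k-t}\Big)^2+h_t(1-h_t)\ \le\ D_t^2-\frac{D_t^2}{k-t}+h_t.$$
The set $G$ is a union of groups, so Theorem 2(iii) gives $\mathbb EY_\tau\le2p\bar\tau$. For every stopping time $\sigma\le\tau$, it follows that
$$\mathbb ED_\sigma^2+\mathbb E\sum_{t<\sigma}\frac{D_t^2}{k-t}\le\mathbb EY_\sigma\le2p\bar\tau.\tag{9}$$

Take $\sigma=\min(\tau,\lfloor k/2\rfloor)$. By Cauchy–Schwarz and (9),
$$|\mathbb ED_\sigma|=\Big|\mathbb E\sum_{t<\sigma}\frac{D_t}{k-t}\Big|\le\sqrt{2p\bar\tau}\,\sqrt{2\bar\tau/k}.$$
The event $\tau\ne\sigma$ has probability at most $2\bar\tau/k$. Using (9) at both $\sigma$ and $\tau$ gives
$$|\mathbb E(D_\tau-D_\sigma)|\le2\sqrt{2p\bar\tau}\,\sqrt{2\bar\tau/k}.$$
Adding the two bounds yields $|\mathbb ED_\tau|\le6\bar\tau\sqrt{p/k}=6\bar\tau\sqrt a/k$. □

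### F.2 Two groups

**Lemma F.1 (Shuffle, then space evenly).** *Let $a$ and $K$ be integers with $1\le a\le K/2$, and put $p=a/K$. There is a random sequence $\xi\in\{0,1\}^K$ with exactly $a$ ones and $\mathbb E\xi_t=p$ for all $t$, whose partial sums $Y_t$ satisfy*
$$|\mathbb EY_\tau-p\bar\tau|\le\frac{9a^{1/3}}K\,\bar\tau$$
*for every stopping time $0\le\tau\le K$ of the sequence.*

*Proof. Construction.* Put $h_t=(a-Y_t)/(K-t)$ and $\eta=2a^{1/3}/K$. Let $T$ be the first time $t$ at which $|h_t-p|\ge\eta$ or $t=\lfloor K/2\rfloor$. For $t<T$, draw $\xi_{t+1}=1$ with conditional probability $h_t$. Then draw an independent uniform $\Theta\in[0,1)$ and set
$$Y_{T+j}=Y_T+\lfloor jh_T+\Theta\rfloor\qquad(0\le j\le K-T).$$
Since $h_T\in[0,1]$, all increments are zero or one. Also $Y_K=a$.

*The stopped rate.* For $t<T$,
$$h_{t+1}-h_t=\frac{h_t-\xi_{t+1}}{K-t-1},\qquad K-t-1\ge K/2.$$
Thus $h_{t\wedge T}$ is a martingale that starts at $p$. Its increments are at most $2/K$ in absolute value and have conditional variance at most $4(p+\eta)/K^2$. Consequently,
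$$|h_{t\wedge T}-p|\le\eta+\frac2K,\qquad\mathbb E(h_{\tau\wedge T}-p)^2\le\frac{4(p+\eta)\bar\tau}{K^2}.\tag{10}$$
Because $\mathbb E\lfloor y+\Theta\rfloor=y$ for every real $y$, we also have $\mathbb E\xi_{t+1}=\mathbb Eh_{t\wedge T}=p$.

*The error at a stopping time.* Optional stopping gives $\mathbb EY_{\tau\wedge T}=\mathbb E\sum_{t<\tau\wedge T}h_t$. On the event $\tau>T$, the increment $Y_\tau-Y_T$ differs from $(\tau-T)h_T$ by less than one. With (10), this gives
$$|\mathbb EY_\tau-p\bar\tau|\le\Big(\eta+\frac2K\Big)\bar\tau+\Pr(\tau>T).$$
If $\tau>T$, then $\tau>K/2$ or $|h_{\tau\wedge T}-p|\ge\eta$. By Markov's inequality and (10),
$$\Pr(\tau>T)\le\frac{2\bar\tau}K+\frac{4(p+\eta)\bar\tau}{K^2\eta^2}=\big(2+a^{1/3}+2a^{-1/3}\big)\frac{\bar\tau}K.$$
The total error is at most $(3a^{1/3}+4+2a^{-1/3})\,\bar\tau/K\le9a^{1/3}\bar\tau/K$. □

### F.3 Any number of groups

*Proof of Theorem 8(ii). Construction.* Build the Huffman tree of the groups: start with leaves of weight $n_g$ and repeatedly join the two lightest trees. Let $K_z$ be the total weight below node $z$.

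At each internal node $z$, independently draw the sequence of Lemma F.1 with $K=K_z$ and with $a$ equal to the weight of a lighter child. Send the positions $1,\dots,k$ down the tree in order. The $j$-th position to reach $z$ goes to that lighter child if the $j$-th entry at $z$ is one, and to the other child otherwise. Each leaf receives exactly $n_g$ positions and fills them in score order.

The entry that a position reads at $z$ is selected by the sequences of the ancestors, which are independent of the sequence at $z$. Each position therefore reaches leaf $g$ with probability $n_g/k$, so the policy is curve-fair.

*One edge of the tree.* Fix a stopping time $\tau$, and let $\tau_z$ count the positions among the first $\tau$ that reach $z$. For an internal node $z$, condition on the sequences at all other nodes. This fixes the location $t_j$ of the $j$-th position that reaches $z$.

The event $\{\tau_z\ge j\}=\{\tau\ge t_j\}$ is determined by the items before position $t_j$. These items depend on the sequence at $z$ only through its first $j-1$ entries. Hence $\tau_z$ is conditionally a stopping time of that sequence.

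Apply Lemma F.1 and average over the conditioning. The errors of the two children are opposite, so each child $c$ of $z$ satisfies
$$\Big|\mathbb E\tau_c-\frac{K_c}{K_z}\mathbb E\tau_z\Big|\le\frac{9\min(K_c,K_z-K_c)^{1/3}}{K_z}\,\mathbb E\tau_z.\tag{11}$$
For a group that is a child of the root, (11) is the claim with $C=9$. This covers the case of two groups. It also covers a group with $n_g>k/2$, because such a group is joined last.

*Multiplying along a path.* Now let $n_g\le k/2$. By (11),
$$\frac{\mathbb E\tau_c}{K_c}=(1+\delta_c)\frac{\mathbb E\tau_z}{K_z}\qquad\text{for some }\delta_c\text{ with }|\delta_c|\le9K_c^{-2/3}.$$
Thus $x_g/p_g=\prod_c(1+\delta_c)$, where $c$ runs over the non-root nodes on the path to leaf $g$.

Weights at least double every two steps up this path. Indeed, when a node $c$ is joined to its sibling, every other tree then present weighs at least $K_c$. The sibling of its parent contains one of these trees, so its grandparent weighs at least $2K_c$. It follows that
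$$\sum_c|\delta_c|\le\frac{18}{1-2^{-2/3}}\,n_g^{-2/3}\le49\,n_g^{-2/3}.$$
Finally, $e^{49y}-1\le e^{49}y$ on $[0,1]$ by convexity. Therefore
$$|x_g-p_g|\le p_g\Big(\exp\big(49\,n_g^{-2/3}\big)-1\Big)\le e^{49}\,\frac{n_g^{1/3}}k.\qquad\square$$
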